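\documentclass[fleqn,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\def\bC{\mathbb{C}}
\def\bR{\mathbb{R}}
\def\bS{\mathbb{S}}
\def\A{\mathcal{A}}
\def\R{\mathcal{R}}
\def\U{\mathcal{U}}
\def\N{\mathcal{N}}
\def\cC{\mathcal{C}}
\def\ep{\varepsilon}
\def\la{\lambda}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\centerline{\LARGE\bf Which qubit states does}
\smallskip
\centerline{\LARGE\bf the Holevo--Helstrom test accept?}
\bigskip
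\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Many copies of two quantum states $\rho$ and $\sigma$ are optimally discriminated by the
Holevo--Helstrom tests $\{\rho^{\otimes n}>e^{na}\sigma^{\otimes n}\}$. We ask what such a test
does, at a fixed threshold $a$, when the copies are in a third state. If $\rho$ and $\sigma$
commute, the outcome is asymptotically certain on either side of a hyperplane. We treat invertible
non-commuting qubit states and every threshold, and find three explicit regions. Two of them are
convex solids of revolution about the Bloch axes of $\rho$ and $\sigma$, on which the acceptance
probability tends in the mean to $1$ and to $0$, respectively. On the third region the outcome
remains random: for all large $n$, outside a set of arbitrarily small measure, the acceptance
probability is bounded away from $0$ and $1$, uniformly in $n$. This region is open, and it is
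non-empty exactly when $\rho-e^a\sigma$ is indefinite, as is always the case for the minimum-error
test. If $\rho$ and $\sigma$ have the same spectrum and their Bloch vectors form an angle
$\vartheta$, then the minimum-error test leaves the fraction $\cos(\vartheta/2)$ of the Bloch ball
undecided.
\end{abstract}

\section{Introduction}

Suppose that we receive $n$ identically prepared copies of a finite-dimensional quantum system,
and have to decide whether their common state is $\rho$ or $\sigma$. Both density operators will
be invertible throughout. A \emph{test} is an operator $0\le T\le I$ on the $n$ copies, and
represents the decision in favour of $\rho$. Write $\{X>c\}$ for the spectral projection of a
self-adjoint $X$ belonging to $(c,+\infty)$, and similarly for other inequalities. The weighted
error $e^{-na}\Tr\rho^{\otimes n}(I-T)+\Tr\sigma^{\otimes n}T$ is minimized by the elements of
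\[
\N_{n,a}:=\big\{T:\ \{\rho^{\otimes n}-e^{na}\sigma^{\otimes n}>0\}\le T\le
\{\rho^{\otimes n}-e^{na}\sigma^{\otimes n}\ge0\}\big\},
\]
the \emph{Neyman--Pearson} or \emph{Holevo--Helstrom tests} \cite{Helstrom,Holevo}. We fix a
\emph{threshold} $a\in\bR$ and tests $T_n\in\N_{n,a_n}$ with $a_n\to a$. The case $a=0$ includes
the minimum-error tests for any fixed non-zero priors. Our subject is the \emph{acceptance
probability}
\[
p_n(\tau):=\Tr\tau^{\otimes n}T_n,
\]
as a function of the state $\tau$.

Two of its values are well understood. The work on the quantum Chernoff bound \cite{Aud,NSz} led
to the following result \cite{HMO}, in which $S(\cdot\|\cdot)$ is the relative entropy.

\begin{thm}
Let $a_n=a\in(-S(\sigma\|\rho),S(\rho\|\sigma))$ and
$\varphi(a):=\max_{0\le t\le1}\{at-\log\Tr\rho^t\sigma^{1-t}\}$. Then $p_n(\sigma)$ and
$1-p_n(\rho)$ decay exponentially, with rates $\varphi(a)$ and $\varphi(a)-a$.
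\end{thm}

Audenaert, Mosonyi and Verstraete \cite{AMV} bounded the weighted error for finite $n$, and its
prefactor is the subject of the recent papers \cite{CL,NBHWX}. In Section 4 of \cite{AMV}, lower
bounds are obtained by passing to a classical problem, where the Neyman--Pearson test is a
half-space of empirical distributions. That half-space also describes $p_n$ away from the two
hypotheses, by the law of large numbers:

\begin{prop}\label{prop:classical}
Assume that $\rho\sigma=\sigma\rho$. Then $p_n(\tau)\to1$ if $\Tr\tau(\log\rho-\log\sigma)>a$, and
$p_n(\tau)\to0$ if $\Tr\tau(\log\rho-\log\sigma)<a$.
\end{prop}

What replaces the half-space for the quantum test itself? The question arises whenever the source
is not exactly one of the two for which the test was designed; see \cite{BG} for the classical
theory. Two lines of quantum results are related to it. The effect of non-commutativity on the
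\emph{optimal} test of one state against two others was studied in \cite{MSW,FMVW} by means of
operator geometric means,which appear below as well. The formulas of \cite{Frenkel,CL2} evaluate
\emph{integrals} of the Neyman--Pearson quantities over the threshold. Such an integral does not
determine the test at one given threshold, and it cannot tell a random outcome from a certain
outcome that oscillates rapidly with the threshold.

We answer the question for qubits. From now on, $\rho$ and $\sigma$ are \emph{invertible,
non-commuting states on $\bC^2$}. For $z$ in the strip $0\le\re z\le1/2$, let
\begin{equation}\label{Lambda}
\Lambda_z:=\log\big(\rho^{\bar z}\sigma^{-1}\rho^{z}\big)+(1-2\re z)\log\rho,
\end{equation}
and let $\Lambda_z'$ be the same expression with $\rho$ and $\sigma$ interchanged. Define
\[
\A_a:=\{\tau:\ \Tr\tau\Lambda_z\ge a\text{ for all }z\},\qquad
\R_a:=\{\tau:\ \Tr\tau\Lambda'_z\ge -a\text{ for all }z\},
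\]
and let $\U_a$ be the set of all remaining states. The sets $\A_a$ and $\R_a$ are closed and
convex, and they are invariant under rotations about the Bloch axes of $\rho$ and $\sigma$,
respectively. Since $\Lambda_0=-\Lambda_0'=\log\rho-\log\sigma$, they lie on opposite sides of the
hyperplane in Proposition \ref{prop:classical}.

We prove that $p_n\to1$ on $\A_a$ and $p_n\to0$ on $\R_a$ in the mean
(Theorem \ref{thm:frozen}), whereas on $\U_a$ the function $p_n$ stays away from both $0$ and $1$
in measure (Theorem \ref{thm:random}). These statements hold for every $a$, and on each sphere of
states with a given Bloch radius $r\in(0,1]$ separately. Moreover, $\U_a$ is non-empty if and only
if $\rho-e^a\sigma$ is indefinite (Corollary \ref{cor:nonempty}). Thus the zero--one law of
Proposition \ref{prop:classical} fails for the minimum-error test of every such pair.

Section \ref{sec:prelim} translates the problem into one about polynomials and an obstacle problem
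on the Bloch sphere. The sets $\A_a$ and $\R_a$ are treated in Section \ref{sec:frozen}, and $\U_a$
in Section \ref{sec:random}. The Appendix evaluates the three regions for states with equal
spectra.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants that do not depend on the number of copies and may
change from line to line.

\subsection{Weights and the symmetric subspace}

Let $\bS=\bC P^1$ be the sphere of pure states and $\mu$ its uniform probability measure. Points
of $\bS$ are usually represented by unit vectors. A \emph{weight} is a function $u$ on
$\bC^2\setminus\{0\}$ with $u(\zeta x)=u(x)+\log|\zeta|^2$; the difference of two weights is a
function on $\bS$. We write $\Delta:=\frac{i}{2\pi}\partial\bar\partial$ in affine charts. A weight
is \emph{subharmonic} if it is so in every such chart, and then $\Delta u$ is a probability measure
on $\bS$. For a positive definite $G$, put
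\[
\phi_G(x):=\log\inner{x}{G^{-1}x},\qquad \mu_G:=\Delta\phi_G .
\]
The measure $\mu_G$ is the image of $\mu$ under $G^{1/2}$, so it has a smooth positive density.

Let $V_N$ be the symmetric subspace of $(\bC^2)^{\otimes N}$. We identify $f\in V_N$ with the
homogeneous polynomial $f(x):=\inner{f}{x^{\otimes N}}$. By Schur's lemma and the Cauchy--Schwarz
inequality,
\begin{equation}\label{integral}
\inner{f}{G^{\otimes N}h}=(N+1)\int f\bar h\,e^{-N\phi_G}\,d\mu_G,\qquad
|f|^2\le\inner{f}{G^{\otimes N}f}\,e^{N\phi_G}.
\end{equation}
The \emph{symbol} of an operator $X$ on $V_N$ is the function
$x\mapsto\inner{x^{\otimes N}}{Xx^{\otimes N}}$ on $\bS$; its mean is $\Tr X/(N+1)$. Let
\[
H_{N,b}:=(\rho^{\otimes N}-e^{Nb}\sigma^{\otimes N})|_{V_N},
\]
and let $p^\pm_{N,b}$ be the symbol of $\{\pm H_{N,b}>0\}$. If $e^{\nu_1}<e^{\nu_2}$ are the
eigenvalues of $\sigma^{-1/2}\rho\sigma^{-1/2}$, then Sylvester's law of inertia gives
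\begin{equation}\label{Sylvester}
\Tr\{\pm H_{N,b}>0\}=\#\{0\le j\le N:\ \pm(j\nu_1+(N-j)\nu_2-Nb)>0\}.
\end{equation}

Write $\tau_{r,x}:=r|x\rangle\langle x|+(1-r)I/2$ and $\kappa:=\log\det\rho-\log\det\sigma$.

\begin{lemma}\label{lemma:reduction}
Fix $r\in(0,1]$ and let $b:=(a-(1-r)\kappa/2)/r$.
\begin{enumerate}
\item $\tau_{r,x}\in\A_a$ if and only if $x\in\A_b$. The same holds for $\R$ and $\U$.
\item For every $n$ and $x$ there is a random pair $(N,y)$, with $y\in\bS$, such that
\[
p_n(\tau_{r,x})\ge\Exp p^+_{N,b'}(y),\qquad 1-p_n(\tau_{r,x})\ge\Exp p^-_{N,b'}(y),
\]
where $b':=(na_n-(n-N)\kappa/2)/N$ and the term $N=0$ is omitted. The law of $(N,\dist(x,y))$ does
not depend on $x$. If $x$ is uniformly distributed, then so is $y$, conditionally on $N$. As
$n\to\infty$, we have $N\to\infty$, $b'\to b$ and $\dist(x,y)\to0$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $\Tr\Lambda_z=-\Tr\Lambda_z'=\kappa$. By Schur--Weyl duality,
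$G^{\otimes n}$ is a direct sum of copies of $(\det G)^{(n-N)/2}G^{\otimes N}|_{V_N}$. Hence the
blocks of $\rho^{\otimes n}-e^{na_n}\sigma^{\otimes n}$ are positive multiples of $H_{N,b'}$. Let
$N$ be the block label, measured in the state $\tau^{\otimes n}$, where $\tau=\tau_{r,x}$. Then
$N/n\to r$ in probability \cite{KW}. For $r=1$ we have $N=n$, and take $y=x$. For $r<1$,
\eqref{integral} represents the state in the block as a mixture of the vectors $y^{\otimes N}$,
with a law proportional to $e^{-N\phi_\tau}d\mu_\tau$. Its density depends only on $\dist(x,y)$,
and it concentrates at $y=x$, the unique minimum point of $\phi_\tau$ on $\bS$.
\end{proof}

\subsection{Envelopes}

Subharmonic envelopes govern the growth of weighted polynomials \cite{Berman}. We will need the
envelope of a minimum of several weights, as studied in \cite{DR}. For two weights it is explicit.
Let $G\#_tG':=G^{1/2}(G^{-1/2}G'G^{-1/2})^tG^{1/2}$ and
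\[
\ell_{G,G'}(x):=\inner{\hat x}{\log(G^{-1/2}G'G^{-1/2})\hat x},\qquad
\hat x:=G^{-1/2}x/\|G^{-1/2}x\|.
\]
Jensen's inequality gives $\phi_G-\phi_{G'}\le\ell_{G,G'}$. The set
$\cC_{G,G'}:=\{\ell_{G,G'}\ge0\}$ is the image of a closed (possibly degenerate) spherical cap, and
hence it is connected.

\begin{lemma}\label{lemma:two}
The largest subharmonic weight below $\phi_G$ and $\phi_{G'}$ is
$P_{G,G'}:=\min_{0\le t\le1}\phi_{G\#_tG'}$. It equals $\phi_G$ exactly where $\ell_{G,G'}\le0$.
\end{lemma}
\begin{proof}
After a linear change of variables, $G=I$ and $G'$ is diagonal. Then $\phi_{G'^t}(1,\zeta)$ is
jointly convex in $(t,\log|\zeta|^2)$, with slope in $[0,1]$ in the second variable. Its minimum
over $t$ is again convex with such slopes, so it defines a subharmonic weight. Conversely, let $v$
be a subharmonic weight below both obstacles, and let $\|x\|=1$. Then $v(G'^zx)\le0$ for
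$\re z\in\{0,1/2\}$, and hence in the whole strip by the maximum principle. This means that
$v\le\phi_{G'^t}$ for $0\le t\le1$. Finally, the derivative of $\phi_{G'^t}$ at $t=0$ is
$-\ell_{G,G'}$.
\end{proof}

For $\la=(\la_0,\la_1,\la_2)\in\bR^3$, put
\[
G_0:=e^{\la_0}I,\qquad G_1:=e^{\la_1}\rho,\qquad G_2:=e^{\la_2}\sigma .
\]
We abbreviate $\la=(s,0,b)$ as $(b,s)$, and write $e_0,e_1,e_2$ for the coordinate vectors. In
subscripts $G_i$ is replaced by $i$, as in $\phi_i$, $\mu_i$, $P_{ij}$, $\cC_{ij}$. Let $u=u_\la$
be the largest subharmonic weight below $\min_i\phi_i$. Any subharmonic weight below this minimum
is called a \emph{competitor}. Define
\[
\psi_i:=\phi_i-u\ge0,\qquad K_i:=\{\psi_i=0\},\qquad k_i:=\mu_i(K_i),\qquad
\Omega:=\bS\setminus(K_0\cup K_1\cup K_2).
\]
By definition, $u_\la$ is concave and decreasing in $\la$, and $u_{\la+(t,t,t)}=u_\la-t$.
Therefore $\psi_i$ is convex and Lipschitz in $\la$, unchanged by adding $(t,t,t)$, decreasing in
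$\la_i$, and increasing in the other two coordinates.

\begin{lemma}\label{lemma:three}
The following hold with constants independent of $\la$.
\begin{enumerate}
\item The functions $\psi_i$ have bounded second derivatives. We have
$\psi_i\le C\dist(\cdot,K_i)^2$ and $\Delta u=\sum_i1_{K_i}\mu_i$. In particular, $k_0+k_1+k_2=1$.
\item For $i\ne j$, the set $K_i\cap K_j$ has at most one point, and it is empty if $G_i-G_j$ is
invertible.
\item Let $U_t:=G_i^{1/2}e^{tX}G_i^{-1/2}$, where $X\in su(2)$ and $\|X\|\le1$. If
$U_tx\in K_i(\la)$, then $x\in K_i(\la+C|t|e_i)$. If $U_{\pm t}x\in K_i(\la^\pm)$, then
$x\in K_i(\frac12(\la^++\la^-)+Ct^2e_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the symmetry argument of Bedford and Taylor \cite{BT}. We have $\phi_i\circ U_t=\phi_i$,
while for every $j$,
\[
\phi_j\circ U_t\le\phi_j+C|t|,\qquad \tfrac12(\phi_j\circ U_t+\phi_j\circ U_{-t})\le\phi_j+Ct^2.
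\]
The competitors $u_\la\circ U_t-C|t|$ and
$\frac12(u_{\la^+}\circ U_t+u_{\la^-}\circ U_{-t})-Ct^2$ prove (iii). With $\la^\pm=\la$, they
also show that $u$ is Lipschitz and semiconcave in charts. As $\Delta u\ge0$, its second
derivatives are bounded. Since $\psi_i\ge0$, its gradient vanishes on $K_i$, which gives the
quadratic bound. At a point $x\in K_i\cap K_j$, the function $\phi_i-\phi_j$ vanishes to first
order, so $(G_i^{-1}-G_j^{-1})x=0$. This proves (ii), because $G_i\ne G_j$. Finally, $u$ is
harmonic on $\Omega$ by Poisson modification, and $\Delta\psi_i=0$ almost everywhere on $K_i$.
\end{proof}

We call $\la$ \emph{generic} if all three differences $G_i-G_j$ are invertible. In this case $K_i$
lies in the open set $D_i$ where $\phi_i$ is strictly smaller than the other two obstacles. If
$\rho-e^b\sigma$ is indefinite, then $(b,s)$ is generic for all but at most four values of $s$.

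Whenever we work near a generic point $\la_*$, we fix open sets $O_i\supset K_i(\la_*)$ with
$\overline{O_i}\subset D_i(\la_*)$, and smooth functions $0\le\chi_i\le1$ with disjoint supports
and $\chi_i=1$ on $O_i$. For all $\la$ near $\la_*$ we still have $\overline{O_i}\subset D_i$, and
$\psi_i\ge c$ outside $O_i$. In particular, $k_i=\int\chi_i\Delta u$ is Lipschitz near $\la_*$.

Define the function $F_b$ on $\bS$ by $K_0(b,s)=\{F_b\le s\}$. It is finite, and it is Lipschitz in
$(b,x)$ by monotonicity and Lemma \ref{lemma:three}(iii). Moreover,
\begin{equation}\label{null}
\mu(F_b^{-1}(E))=0\qquad\text{for every null set }E\subset\bR.
\end{equation}
Indeed, if a smooth $\chi\ge0$ vanishes near $(K_1\cup K_2)(b,s)$, then
$\int_{F_b\le s'}\chi\,d\mu=\int\chi\,\Delta u_{(b,s')}$ is Lipschitz in $s'$ near $s$. By
Lemma \ref{lemma:three}(ii), such a $\chi$ can be chosen positive at $x$, with $s=F_b(x)$, for all
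but finitely many $x$. A countable covering gives \eqref{null}.

We write $\inner{f}{h}_i:=\inner{f}{G_i^{\otimes N}h}$ and $\tn{f}^2:=\sum_i\|f\|_i^2$. The
integral in \eqref{integral} defines these also for non-holomorphic $f$. For $0\ne f\in V_N$, the
weight $N^{-1}\log(|f|^2/\tn{f}^2)$ is a competitor, whence
\begin{equation}\label{BW}
|f|^2\le\tn{f}^2e^{Nu}.
\end{equation}
Near a generic point, the region outside $O_i$ therefore contributes at most
$(N+1)e^{-cN}\tn{f}^2$ to $\|f\|_i^2$.

We can now explain the definition of $\Lambda_z$. Let $x\in\bS$ not be an eigenvector of $\rho$,
let $s:=\inner{x}{(\log\rho)x}$ and $\la=(b,s)$, and put $x_z:=\rho^zx$. By Lemma \ref{lemma:two},
$P_{01}$ is harmonic and strictly below both obstacles on the \emph{annulus of $x$},
$\{x_z:0<\re z<1/2\}$. The complement of its closure consists of the open discs
$B_0:=\bS\setminus\cC_{01}$ and $B_1:=\bS\setminus\cC_{10}$, and $P_{01}=\phi_i$ on
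$\overline{B_i}$. With $M_z:=G_0\#_{2\re z}G_1$, substitution gives
\begin{equation}\label{annulus}
P_{01}(x_z)=\phi_{M_z}(x_z),\qquad \ell_{M_z,G_2}(x_z)=b-\inner{x}{\Lambda_zx},
\qquad 0\le\re z\le\tfrac12.
\end{equation}

\begin{lemma}\label{lemma:criterion}
In this situation, if $u=P_{01}$ on the closed annulus of $x$, then $x\in\A_b$.
\end{lemma}
\begin{proof}
We have $u\le P_{01}\le\phi_{M_z}$ and $u\le\phi_2$, so $u\le P_{M_z,G_2}\le\phi_{M_z}$. Equality
holds at $x_z$. Now apply Lemma \ref{lemma:two} and \eqref{annulus}.
\end{proof}

\subsection{Tools from analysis}

Let $m$ be Lebesgue measure on $\bC$. The first statement below is a form of the
Ohsawa--Takegoshi extension theorem \cite{Ohsawa}. The second is the twisted version of
H\"ormander's estimate in one variable; see \cite{MV}.

\begin{lemma}\label{lemma:L2}
\begin{enumerate}
\item For every continuous subharmonic $\Psi$ on $\bC$, there is an entire $f$ with $f(0)=1$ and
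$\int|f|^2e^{-\Psi}(1+|\zeta|^2)^{-2}dm\le Ce^{-\Psi(0)}$, where $C$ is an absolute constant.
\item Let $\Psi$ and $\theta,\theta'>0$ be smooth on $\bC$, and assume that
$\Theta:=\theta\Psi_{\zeta\bar\zeta}-\theta_{\zeta\bar\zeta}-|\theta_\zeta|^2/\theta'\ge0$. If
$\omega$ is smooth with compact support in $\{\Theta>0\}$, then $\eta_{\bar\zeta}=\omega$ has a
solution with
\[
\int\frac{|\eta|^2}{\theta+\theta'}\,e^{-\Psi}dm\le\int\frac{|\omega|^2}{\Theta}\,e^{-\Psi}dm.
\]
\end{enumerate}
\end{lemma}

A function $f$ on a planar domain is \emph{semiconvex} if $f+C|\cdot|^2$ is locally convex for
some $C$. At each point $x$ it has \emph{subgradients} $p$, which satisfy
$f(y)\ge f(x)+p\cdot(y-x)-C|y-x|^2$ near $x$. The point is \emph{critical} if $0$ is a subgradient.
The following Sard theorem is known (cf.~\cite{Fu,PZ}); we include the short proof.

\begin{lemma}\label{lemma:Sard}
The critical values of a semiconvex function of two real variables form a null set.
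\end{lemma}
\begin{proof}
Work in a small disc, and let $Y$ be the critical set. For $x,y\in Y$ we have
$|f(x)-f(y)|\le C|x-y|^2$, so $f$ maps null subsets of $Y$ to null sets. Let $x$ be a density point
of $Y$ and $k$ a positive integer. Every $y\in Y$ sufficiently close to $x$ can be joined to $x$ by
$k$ steps in $Y$, each of length at most $2|x-y|/k$. Hence $|f(x)-f(y)|\le4C|x-y|^2/k$. Exhaust the
density points by the sets where this holds within a fixed radius, and cover these by small
squares. The image of the density points then has outer measure $O(1/k)$ for every $k$.
\end{proof}

\section{The accepted and the rejected states}\label{sec:frozen}

We begin by counting the eigenvalues of $H_{N,b}$ of each sign and size.

\begin{prop}\label{prop:count}
Let $(b,s)$ be generic.
\begin{enumerate}
\item Uniformly for $(b',s')$ near $(b,s)$,
\begin{align*}
\Tr\{H_{N,b'}>e^{Ns'}\}&=Nk_1(b',s')+O(\log N),\\
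\Tr\{H_{N,b'}<-e^{Ns'}\}&=Nk_2(b',s')+O(\log N).
\end{align*}
\item As $N\to\infty$ and $b'\to b$, the symbol of $\{|H_{N,b'}|\le e^{Ns}\}$ tends in $L^1(\mu)$
to the indicator function of $K_0(b,s)$.
\end{enumerate}
\end{prop}
\begin{proof}
Take $\la=(b',s')$ and $H=H_{N,b'}$. We first construct, for large $N$, subspaces
$W_i\subset V_N$ such that
\begin{equation}\label{Wi}
\dim W_i\ge Nk_i-C\log N,\qquad \|f\|_j\le\tn{f}/N\quad(f\in W_i,\ j\ne i).
\end{equation}

Let $f_0,\dots,f_N$ be a basis of polynomials, orthonormal for $\int|f|^2e^{-Nu}d\mu$. Apply
Lemma \ref{lemma:L2}(i) to $\Psi=Nu$ in a chart centred at an arbitrary point. The integrability
condition makes the entire function a polynomial of degree at most $N$. Hence
$\sum_l|f_l|^2\ge ce^{Nu}$ everywhere. If $g_*$ is a combination of the $f_l$ whose coefficient
vector is uniform on the unit sphere, then
$\Exp\log|g_*|^2=\log\sum_l|f_l|^2-\sum_{l=1}^N1/l$. So we can fix $g_*$ such that
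$\xi_*:=\log|g_*|^2-Nu$ satisfies $\int e^{\xi_*}d\mu=1$ and $\int\xi_*d\mu\ge-C\log N$. It follows
that
\[
\int|\xi_*|\,d\mu\le C\log N,\qquad \tn{g_*}^2\le CN.
\]

Integrating $\chi_i$ against $\Delta\xi_*$ shows that $g_*$ has at least $Nk_i-C\log N$ zeros in
$\supp\chi_i$. The space of all $f\in V_N$ for which $R:=f/g_*$ has no pole outside $\supp\chi_i$
has at least this dimension. If $\tn{f}=1$, then $\log|R|^2\le-\xi_*$ by \eqref{BW}. By the
sub-mean value inequality, $|R|\le N^C$ on any fixed compact set disjoint from $\supp\chi_i$. Cover
$\bigcup_{j\ne i}\overline{O_j}$ by finitely many discs whose doubles lie in such a set, and require
that $R$ vanish to order $\lceil C'\log N\rceil$ at their centres. This defines $W_i$. For $C'$
large, the Schwarz lemma gives $|R|\le N^{-2}$ on $O_j$, $j\ne i$. Hence
$\|f\|_j^2\le CN^{-3}+(N+1)e^{-cN}$, which proves \eqref{Wi}.

For $f\in W_i$ and $h\in W_j$, \eqref{Wi} gives $|\inner{f}{h}_l|\le\tn{f}\,\tn{h}/N$ unless
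$i=j=l$. So the sum of the $W_i$ is direct, and its codimension is $O(\log N)$. The quadratic form
of $H-e^{Ns'}$ is $\|\cdot\|_1^2-\|\cdot\|_2^2-\|\cdot\|_0^2$. It is positive definite on $W_1$ and
negative definite on $W_0\oplus W_2$. This proves the first formula in (i), and $H+e^{Ns'}$ is
treated in the same way.

For (ii), let $s'=s$, and let $W$ be the intersection of the range of $\{|H|\le e^{Ns}\}$ with
$W_0\oplus W_1\oplus W_2$. Decompose $f\in W$ as $f^0+f^1+f^2$, normalized by
$\sum_i\tn{f^i}^2=1$, and put $h:=f^1-f^2$. Then
\[
\tn{f^1}^2+\tn{f^2}^2-C/N\le|\inner{h}{Hf}|\le\|h\|_0\|f\|_0\le C/N.
\]
Thus $\tn{f}\le2\|f\|_0$ on $W$. By \eqref{BW}, the projection onto $W$ has symbol at most
$4e^{-N\psi_0}$, which tends to $0$ outside $K_0(b,s)$. This projection differs from
$\{|H|\le e^{Ns}\}$ by one of rank $O(\log N)$. The symbol of $\{|H|\le e^{Ns}\}$ takes values in
$[0,1]$, and its mean tends to $\mu(K_0(b,s))$ by (i). Together these facts give (ii).
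\end{proof}

Let $(b,s_1)$ and $(b,s_2)$ be generic, with $s_1<s_2$. By (ii), the symbol of
$\{e^{Ns_1}<|H_{N,b'}|\le e^{Ns_2}\}$ tends to the indicator function of $\{s_1<F_b\le s_2\}$.
Splitting this projection according to the sign of $H_{N,b'}$ and using (i), we obtain
\begin{equation}\label{band}
\int_{s_1<F_b\le s_2}(1-p^+_{N,b'})\,d\mu\ \longrightarrow\ k_2(b,s_1)-k_2(b,s_2)
\qquad(N\to\infty,\ b'\to b).
\end{equation}

\begin{lemma}\label{lemma:boundary}
For every $b$, the set of $x\in\bS$ with $\min_z\inner{x}{\Lambda_zx}=b$ is null.
\end{lemma}
\begin{proof}
The minimum is attained, because $\Lambda_{\alpha+it}=\rho^{-it}\Lambda_\alpha\rho^{it}$ is
periodic in $t$. It is Lipschitz in $x$, so it has zero derivative at almost every point of the
level set. At such a point, a minimizing $z=\alpha+it$ satisfies $\Lambda_zx=bx$.

Since $\rho$ and $\sigma$ do not commute, the Golden--Thompson inequality is strict \cite{So}:
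$\Tr e^{\Lambda_0}<\Tr\rho\sigma^{-1}=\Tr e^{\Lambda_{1/2}}$. Thus the spectrum of $\Lambda_\alpha$
varies with $\alpha$, while its trace is constant. By analyticity, $\det(\Lambda_\alpha-b)$ has
finitely many zeros in $[0,1/2]$. No $\Lambda_\alpha$ is scalar, again by non-commutativity. Hence
$x$ lies on one of finitely many circles.
\end{proof}

\begin{prop}\label{prop:frozen}
For every $b$, almost every $x\in\A_b\cap\bS$ has a neighbourhood $O$ such that
$\int_O(1-p^+_{N,b'})\,d\mu\to0$ as $N\to\infty$ and $b'\to b$.
\end{prop}
\begin{proof}
If $\rho\ge e^b\sigma$, the assertion follows from \eqref{Sylvester}. If $\rho\le e^b\sigma$, then
$\Lambda_0\le b$, and $\A_b\cap\bS$ has at most one point. So let $\rho-e^b\sigma$ be indefinite.
Discarding a null set, we may assume that $\min_z\inner{x}{\Lambda_zx}>b$, that $x$ is not an
eigenvector of $\rho$, and that $\la=(b,s)$ is generic, where $s=\inner{x}{(\log\rho)x}$.

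By \eqref{annulus}, $P_{01}<\phi_2$ on the closed annulus of $x$, and $\cC_{i2}$ does not meet
$\partial B_i$ for $i=0,1$. If $P_{01}\ge\phi_2$ at some point of $B_i$, then this point belongs to
the connected set $\cC_{i2}$, so $\cC_{i2}\subset B_i$. Hence one of the following holds:
\[
\text{(a) }P_{01}<\phi_2\text{ on }\bS;\qquad
\text{(b) }\cC_{12}\cap\cC_{10}=\emptyset;\qquad
\text{(c) }\cC_{02}\cap\cC_{01}=\emptyset.
\]
Each of these conditions persists for $s'$ near $s$.

In case (a), $u=P_{01}$ and $K_2=\emptyset$. In case (b), $\min(P_{01},P_{12})$ equals $P_{01}$
outside $\cC_{12}$ and $P_{12}$ outside $\cC_{10}$. It is therefore subharmonic, and equal to $u$.
Thus $K_2=\{P_{12}=\phi_2\}$, which does not depend on $s'$. In both cases
$K_0(b,s')=\{y:\inner{y}{(\log\rho)y}\le s'\}$ for $s'$ near $s$, so $F_b(x)=s$, and \eqref{band}
proves the assertion.

In case (c), let $A_i:=G_i^{\otimes N}|_{V_N}$, taken at the threshold $b'$. Choose $\delta>0$ such
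that the caps $\{y:\inner{y}{(\log G_i)y}\ge s-3\delta\}$, $i=1,2$, are disjoint for $b'$ near $b$.
By Hoeffding's inequality, the symbol of $\Pi_i:=\{A_i>e^{N(s-2\delta)}\}$ is at most $e^{-cN}$
outside the $i$-th cap. So if $f$ and $h$ are unit vectors in the ranges of $\Pi_1$ and $\Pi_2$,
then $|fh|\le e^{-cN/2}$ on $\bS$. By \eqref{integral}, $\gamma:=\|\Pi_1\Pi_2\|$ is exponentially
small.

Let $g$ be a unit eigenvector of $H_{N,b'}$ with eigenvalue $-E\le0$, so that $(A_1+E)g=A_2g$. Then
\[
\|\Pi_1(A_1+E)g\|\le\gamma\|\Pi_2A_2g\|+e^{N(s-2\delta)},\qquad
\|\Pi_2A_2g\|\le\gamma\|\Pi_1(A_1+E)g\|+e^{N(s-2\delta)}+E.
\]
For large $N$ this gives $\|\Pi_1(A_1+E)g\|\le4e^{N(s-2\delta)}+2\gamma E$. With
$\Pi:=\{A_1>e^{N(s-\delta)}\}$ we get $\|\Pi g\|\le4e^{-N\delta}+2\gamma$. Summing over at most
$N+1$ eigenvectors, $\|\Pi\{H_{N,b'}\le0\}\|\to0$. Since the symbol of $\Pi$ tends to $1$ uniformly
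near $x$, so does $p^+_{N,b'}$.
\end{proof}

Let $\mu^{(r)}$ be the uniform distribution on $\bS_r:=\{\tau_{r,x}:x\in\bS\}$.

\begin{thm}\label{thm:frozen}
Let $\rho,\sigma$ be invertible non-commuting qubit states, and let $T_n\in\N_{n,a_n}$ with
$a_n\to a\in\bR$. For every $r\in(0,1]$,
\[
\lim_{n\to\infty}\int_{\A_a}(1-p_n)\,d\mu^{(r)}=0,\qquad
\lim_{n\to\infty}\int_{\R_a}p_n\,d\mu^{(r)}=0.
\]
\end{thm}
\begin{proof}
Take $b$ from Lemma \ref{lemma:reduction} and $O$ from Proposition \ref{prop:frozen}, and let $O'$
be open with $\overline{O'}\subset O$. By that lemma,
\[
\int_{O'}(1-p_n(\tau_{r,x}))\,d\mu(x)\le o(1)+\Exp\int_O(1-p^+_{N,b'})\,d\mu\longrightarrow0.
\]
Countably many such $O'$ cover almost all of $\A_b\cap\bS$, which gives the first limit. For the
second, interchange $\rho$ and $\sigma$, and replace $T_n$ by $I-T_n$ and $a_n$ by $-a_n$.
\end{proof}

\section{The undecided states}\label{sec:random}

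Call a generic $\la$ \emph{coupled} if $\Omega$ is connected and $k_0,k_1,k_2>0$. We will show that
near almost every coupled level $s$, a window of width $N^{-1/2}$ contains eigenvalues
$\pm e^{Ns'}$ of each sign in numbers of order $\sqrt N$. We will also show that every
corresponding eigenvector is spread along the whole level set of $F_b$. First we relate coupled
points to $\U_b$.

\begin{lemma}\label{lemma:coupled}
If $\rho-e^b\sigma$ is semidefinite, then $\U_b=\emptyset$. Otherwise, $(b,F_b(x))$ is coupled for
almost every $x\in\U_b\cap\bS$.
\end{lemma}
\begin{proof}
If $\rho\ge e^b\sigma$, then $\Lambda_z\ge b$ for all $z$, by operator monotonicity of the
logarithm. The case $\rho\le e^b\sigma$ is symmetric. In the indefinite case, \eqref{null} allows
us to assume that $(b,s)$ is generic, where $s:=F_b(x)$. We may also assume that $k_0(b,s)>0$,
since the union of the null members of the nested family $K_0(b,\cdot)$ is null. Suppose that
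$(b,s)$ is not coupled. We show that $x\in\A_b\cup\R_b$.

First, $x\in\partial\Omega$. Otherwise $x$ is interior to $K_0$, and we can take a smooth
$0\le\chi\le1$ supported in $K_0$ with $\chi(x)=1$. For small $t>0$, the weight $u+t\chi$ is a
competitor at $(b,s-t)$ that touches the obstacle $\phi_0$ at $x$. This contradicts $F_b(x)=s$.

Next, let $Z:=\bS\setminus\bigcup_iD_i$, a subset of $\Omega$. Every component of $\Omega$ meets
$Z$. Indeed, on a component contained in $D_i$, the function $\psi_i$ would be positive and
subharmonic, with zero boundary values. The functions $\inner{y}{G_i^{-1}y}$ are affine in the
Bloch vector of $y$, and the axes of $\rho$ and $\sigma$ are not parallel. Therefore $Z$ is the
intersection of $\bS$ with three half-planes, which have a common edge and bound three wedges of
angle less than $\pi$. If the edge meets $\bS$, then $Z$ is connected. Otherwise $Z$ consists of at
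most two circles. Thus, if $\Omega$ is disconnected, it has two components, one containing a circle
$\partial D_i$ and the other a circle $\partial D_j$. The first is disjoint from $D_j$ and the
second from $D_i$. So the boundary of each component meets at most two of the sets $K_l$.

Consequently, there is an open set $\Omega'$ on which $u$ is harmonic, with
$x\in\partial\Omega'\subset K_0\cup K_j$ for some $j\in\{1,2\}$. Namely, we take a component of
$\Omega$ if $\Omega$ is disconnected, and $\bS\setminus(K_0\cup K_j)$ if $k_{3-j}=0$. Say $j=1$.
The non-negative function $P_{01}-u$ is subharmonic on $\Omega'$ and vanishes on its boundary, so
it vanishes on $\Omega'$. Thus $P_{01}$ is harmonic on $\Omega'$, and $\Omega'$ lies in the annulus
$\{P_{01}<\min(\phi_0,\phi_1)\}$. As $\partial\Omega'$ does not meet this annulus, the two sets are
equal. Since $x\in K_0\cap\partial\Omega'$, it is the annulus of $x$, and
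Lemma \ref{lemma:criterion} gives $x\in\A_b$. For $j=2$ we get $x\in\R_b$.
\end{proof}

Put $d_0:=e_0$ and $d_1=d_2:=-e_0$, so that $K_i(\la+td_i)$ increases with $t$.

\begin{lemma}\label{lemma:Harnack}
Let $\la_*$ be coupled and $E\subset\Omega(\la_*)$ compact. There are $\gamma,L>0$ such that for
$\la,\la'$ near $\la_*$, small $t>0$ and all $i$,
\begin{enumerate}
\item $\gamma t\le u_\la-u_{\la+te_0}\le(1-\gamma)t$ on $E$;
\item $K_i(\la')\subset K_i(\la+L\|\la-\la'\|_\infty d_i)$;
\item $k_i(\la+td_i)-k_i(\la)\ge\gamma t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $h:=(u_\la-u_{\la+te_0})/t$ takes values in $[0,1]$. By
Lemma \ref{lemma:three}(i), it is superharmonic outside $(K_1\cup K_2)(\la)$, and it equals $1$ on
$K_0(\la)$. Likewise, $1-h$ is superharmonic outside $K_0(\la+te_0)$, and it equals $1$ on
$K_1(\la+te_0)$. The sets $K_0(\la)$ and $K_1(\la+te_0)$ have measure bounded below. At $\la_*$, the
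complements of $K_1\cup K_2$ and of $K_0$ are connected, since each of their components meets
$\Omega$. The weak Harnack inequality, applied on fixed connected subdomains, bounds $h$ and $1-h$
from below on $E$.

(ii) For $i=0$ this follows from monotonicity, with $L=2$. For $i\ne0$, let
$t:=\|\la-\la'\|_\infty$. Add a multiple of $(1,1,1)$ to $\la'$ so that $\la_i'=\la_i$; then
$u_{\la'}\le u_\la+2t$. Put $\la'':=\la-Lte_0$. Part (i) for the set $\partial O_i$ shows that
$u_{\la''}>u_{\la'}$ on $\partial O_i$ if $L$ is large. The weight that equals
$\max(u_{\la'},u_{\la''})$ on $O_i$ and $u_{\la''}$ elsewhere is then a competitor at $\la''$. Hence
$u_{\la''}\ge u_{\la'}$ on $O_i$, and $K_i(\la')\subset K_i(\la'')$.

(iii) By (ii) and Lemma \ref{lemma:three}(iii), the set $K_i(\la+td_i)$ contains the
$ct$-neighbourhood of $K_i(\la)$. Since $k_i$ stays away from $0$ and $1$, the isoperimetric
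inequality on the sphere gives the claim.
\end{proof}

Call a coupled point \emph{regular} if, for all $\la$ near it and all small $t$,
\begin{equation}\label{regular}
\big|\sqrt{\psi_i(\la+te_0)}-\sqrt{\psi_i(\la)}\big|\le C|t|\quad\text{on }\bS,\qquad i=0,1,2.
\end{equation}
The next lemma plays the role of generic regularity of the free boundary (cf.~\cite{Monneau}).
It is essential for us that it holds for each $b$.

\begin{lemma}\label{lemma:regular}
For every $b$, the set of $s$ for which $(b,s)$ is coupled but not regular is null.
\end{lemma}
\begin{proof}
It suffices to work near one coupled point $\la_*=(b,s_*)$, and with one index $i$. For a small
$\delta>0$, consider the entrance time
\[
J(\la,x):=\min\{t\ge-\delta:\ x\in K_i(\la+td_i)\}.
\]
Let $\la$ be near $\la_*$, and let $x$ range over a small neighbourhood $O\subset O_i$ of
$K_i(\la_*)$. By Lemmas \ref{lemma:three}(iii) and \ref{lemma:Harnack}(ii), $J$ is then at most
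$\delta$ and Lipschitz in $(\la,x)$, and
\[
J(\la,x)\le\tfrac12\big(J(\la,U_tx)+J(\la,U_{-t}x)\big)+Ct^2 .
\]
So $J$ is semiconvex in $x$ in local charts, uniformly in $\la$. Away from the truncation, a change
of $s$ only adds a constant to $J$. By Lemma \ref{lemma:Sard}, $0$ is not a critical value of
$J((b,s),\cdot)$ for almost every $s$ near $s_*$.

Fix such an $s$, with $\la_\circ=(b,s)$ coupled. Limits of subgradients are subgradients. Hence
there are $\beta,\delta_1>0$ such that, for $\la$ near $\la_\circ$, all subgradients at points
where $|J|\le2\delta_1$ have norm at least $\beta$. We also arrange that the sets
$\{J\le2\delta_1\}$ lie in a fixed compact subset of $O$. Write $J(x):=J(\la,x)$ and
$\psi^t:=\psi_i(\la+td_i)$. We claim that, after decreasing $\delta_1$,
\begin{equation}\label{quadratic}
\psi^t(x)\le C(J(x)-t)_+^2,\qquad \psi^0(x)\ge cJ(x)_+^2
\qquad\text{if }J(x)\le\delta_1,\ |t|\le\delta_1.
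\end{equation}

For the first bound, let $y$ minimize $(J(y)-t)_++\frac\beta2\dist(x,y)$ over
$\{J\le2\delta_1\}$. If $J(y)>t$, then $J(y)\le J(x)$, and $J$ has a subgradient of norm at most
$\beta/2$ at $y$, which is impossible. So $y\in K_i(\la+td_i)$ and
$\dist(x,y)\le2(J(x)-t)_+/\beta$. Now use Lemma \ref{lemma:three}(i).

For the second bound, let $j:=J(x)>0$, and let $p$ be a subgradient at $x$ in a conformal chart.
Consider the disc
\[
D:=\{y:\ j/2+p\cdot(y-x)-C_1|y-x|^2>0\},
\]
where $C_1$ is a large fixed semiconvexity constant. For small $\delta_1$ it lies in $O$, and
$J>j/2$ on it. Thus $\psi^0-\psi^{j/2}$ is non-negative and harmonic on $D$. At the centre of $D$
we have $J\ge|p|^2/(4C_1)\ge c$. So the centre lies in a fixed compact subset of
$\Omega(\la_\circ)$, and there $\psi^0-\psi^{j/2}\ge cj$ by Lemma \ref{lemma:Harnack}(i). The
distance of $x$ from $\partial D$ is at least $cj$. Harnack's inequality in $D$ gives
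$\psi^0(x)\ge cj^2$, proving \eqref{quadratic}.

Now let $0<t\le\delta_1$ and $J(x)\le\delta_1$, and put $t':=\max(t,J(x))$. Convexity of $\psi^t$
in $t$ and \eqref{quadratic} give
\[
\frac{\psi^{-t}(x)-\psi^0(x)}{t}\le\frac{\psi^{-t'}(x)}{t'}\le Ct'\le C\big(t+\sqrt{\psi^0(x)}\big).
\]
At all other points of $\bS$ we have $\psi^0\ge c$, and the quotient on the left is at most $1$.
Hence $\psi^{-t}\le(\sqrt{\psi^0}+Ct)^2$ on $\bS$, which is \eqref{regular}.
\end{proof}

The following estimate on individual eigenvectors is the main step. For ordinary planar orthogonal
polynomials and one smooth boundary curve, much more precise information of this kind is known
\cite{HW}. Here the orthogonality relation is indefinite and involves three contact sets.

\begin{prop}\label{prop:spread}
Let $\la_*=(b_*,s_*)$ be regular, and put $\ep:=N^{-1/2}$. For all $(b,s)$ near $\la_*$ and all
large $N$, every unit eigenvector $g$ of $H_{N,b}$ with eigenvalue $\pm e^{Ns}$ satisfies
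\[
\int_{s_1<F_b\le s_1+\ep}\log\big(|g(x)|^2/\ep\big)\,d\mu(x)\ge-C\ep,\qquad s\le s_1\le s+\ep.
\]
\end{prop}
\begin{proof}
We suppress $b$ and write $u_s$, $K_i(s)$ and $\psi_i(s)$; quantities without an argument are taken
at $s$. Let $E:=\bigcup_i\supp d\chi_i$, and choose a connected open set $Y$ with
$E\subset Y\subset\overline Y\subset\Omega(\la_*)$. The function
\[
\xi:=\log\frac{|g|^2e^{-Nu}}{\ep\,\tn{g}^2}
\]
is subharmonic on $\Omega$. The main point is to bound $\int_E|\xi|\,d\mu$ independently of $N$.

\emph{Step 1: two barriers.} Put $h^+:=(u_s-u_{s+\ep})/\ep$ and $h^-:=(u_{s-\ep}-u_s)/\ep$. By
concavity, $0\le h^-\le h^+\le1$. By Lemma \ref{lemma:Harnack}(i), both functions lie in
$[\gamma,1-\gamma]$ near $\overline Y$. Moreover, $\ep h^+=\psi_i(s+\ep)-\psi_i(s)$ for $i=1,2$, and
$\ep(1-h^-)=\psi_0(s-\ep)-\psi_0(s)$. So \eqref{regular} gives
\begin{equation}\label{barrier}
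\min(h^+,1-h^-)\le C\big(\ep+\min_i\sqrt{\psi_i}\big).
\end{equation}
In particular, the left side is less than $\gamma/4$ on a fixed small closed disc $B$ around a
point of $K_0(\la_*)$. Fix a smooth function $q$ with $\gamma/4\le q\le\gamma/2$ on $\bS$ and
$\Delta q\le-c\mu$ outside $B$. Define
\[
w:=\min(h^+,1-h^-,q),\qquad w':=\min(h^-,1-h^+,q).
\]
Both equal $q$ near $\overline Y$, and both are smaller than $q$ on $B$. Also, $w'=0$ outside
$\Omega$. Let $L_0:=K_0(s+\ep)\setminus K_0$ and $L_i:=K_i(s-\ep)\setminus K_i$ for $i=1,2$. A
minimum of supersolutions is a supersolution, so Lemma \ref{lemma:three}(i) yields
\begin{equation}\label{super}
\Delta w\le\ep^{-1}\Delta u-c1_Y\mu,\qquad
\Delta w'\le\ep^{-1}\sum_i1_{L_i}\mu_i-c1_Y\mu .
\end{equation}

\emph{Step 2: an upper bound on $Y$.} The function $e^\xi$ has bounded second derivatives and is
subharmonic on $\Omega$. Hence $0\le\int w'\Delta e^\xi=\int e^\xi\Delta w'$. On $L_i$ we have
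$N\psi_i\le C$, by \eqref{regular}. Using $\ep^{-2}=N$ and \eqref{integral}, we get
\begin{equation}\label{upper}
c\int_Ye^\xi d\mu\le\frac1\ep\sum_i\int_{L_i}e^\xi d\mu_i
\le\frac{CN}{\tn{g}^2}\sum_i\int|g|^2e^{-N\phi_i}d\mu_i\le C.
\end{equation}

\emph{Step 3: a lower bound on $E$.} The eigenvalue equation states that, for certain signs
$\varsigma_i\in\{-1,1\}$,
\begin{equation}\label{eigen}
\sum_i\varsigma_i\inner{f}{g}_i=0\qquad\text{for all }f\in V_N.
\end{equation}
We test it with a polynomial close to $\chi g$, where $\chi:=\sum_i\varsigma_i\chi_i$. Use a fixed
affine chart with $\infty\notin\overline Y$. In this step we may take $u$ and $w$ to be smooth.
Indeed, convolution over $SU(2)$ commutes with $\Delta$, and it can be chosen to change both
functions by at most $1/N$. This affects only the constants, and the first inequality in
\eqref{super} survives with $1_E$ in place of $1_Y$.

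Let $\Gamma(t):=2+t+\log(1+t)$ for $t\ge0$. Then $1\le\Gamma'\le\Gamma$ and
$\Gamma'^2=-(2+t)^2\Gamma''$. In Lemma \ref{lemma:L2}(ii), choose
\[
\Psi:=Nu,\qquad\theta:=\ep\,\Gamma(w/\ep),\qquad\theta':=\ep\,(2+w/\ep)^2.
\]
The terms containing $|w_\zeta|^2$ cancel, and
\[
\Theta=\ep^{-1}\Gamma u_{\zeta\bar\zeta}-\Gamma'w_{\zeta\bar\zeta}
\ge\Gamma'\cdot(\ep^{-1}u_{\zeta\bar\zeta}-w_{\zeta\bar\zeta})\ge c1_E.
\]
By \eqref{barrier}, $\theta+\theta'\le C\ep(1+N\psi_i)\le C\ep e^{N\psi_i}$ for each $i$. We obtain a
solution of $\eta_{\bar\zeta}=g\chi_{\bar\zeta}$ with
\[
\int|\eta|^2e^{-N\phi_i}dm\le C\ep\int_E|g|^2e^{-Nu}d\mu,\qquad i=0,1,2.
\]
Since $\mu_i\le Cm$ in the chart, it follows that $\tn{\eta}^2\le C\tn{g}^2\int_Ee^\xi d\mu$.

The function $f:=\chi g-\eta$ is entire and $\tn{f}<\infty$, so it is a polynomial of degree at
most $N$. As $\varsigma_i\chi=1$ on $O_i$, the remark after \eqref{BW} gives
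$\sum_i\varsigma_i\inner{\chi g}{g}_i\ge\frac12\tn{g}^2$. Now \eqref{eigen} and the Cauchy--Schwarz
inequality give $\tn{g}\le2\tn{\eta}$. Therefore
\begin{equation}\label{lower}
\int_Ee^\xi d\mu\ge c.
\end{equation}

\emph{Step 4: passing to the boundary layer.} By \eqref{upper}, the subharmonic functions $\xi$ are
locally uniformly bounded above on the connected set $Y$. By \eqref{lower}, $\max_E\xi\ge-C$. Such
a family is bounded in $L^1_{\rm loc}(Y)$ \cite[Theorem 3.2.12]{Hormander}, so
$\int_E|\xi|\,d\mu\le C$.

Let $L:=\{s_1<F_b\le s_1+\ep\}$ and $v:=(\psi_0(s_1)-\psi_0(s_1+\ep))/\ep$. The function $v$ takes
values in $[0,1]$ and vanishes on $K_0(s_1)\supset K_0(s)$. On $\supp\chi_0$ we have
$\Delta v=\ep^{-1}1_L\mu$. On $Y$ the function $v$ is harmonic, so its gradient is bounded on $E$.
Since $\chi_0v$ vanishes outside $\Omega$,
\[
0\le\int\chi_0v\,\Delta\xi=\int\xi\,\Delta(\chi_0v)\le\frac1\ep\int_L\xi\,d\mu+C\int_E|\xi|\,d\mu .
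\]
Hence $\int_L\xi\,d\mu\ge-C\ep$. Finally, $\tn{g}^2\ge\|g\|_0^2=e^{Ns}$, so
$\log(|g(x)|^2/\ep)\ge\xi-N\psi_0$ for unit vectors $x$. On $L$ we have $N\psi_0\le C$ by
\eqref{regular}, and $\mu(L)\le C\ep$ because $k_0$ is Lipschitz. This completes the proof.
\end{proof}

\begin{thm}\label{thm:random}
Let $\rho,\sigma$ be invertible non-commuting qubit states, let $T_n\in\N_{n,a_n}$ with
$a_n\to a\in\bR$, and let $r\in(0,1]$. Almost every point of $\U_a\cap\bS_r$ has a neighbourhood
$O$ in $\bS_r$ such that
\begin{equation}\label{main}
\limsup_{n\to\infty}\int_O\log\frac1{p_n(1-p_n)}\,d\mu^{(r)}<\infty .
\end{equation}
In particular,
\begin{equation}\label{tight}
\lim_{\delta\searrow0}\ \limsup_{n\to\infty}\
\mu^{(r)}\{\tau\in\U_a:\ p_n(\tau)\notin[\delta,1-\delta]\}=0 .
\end{equation}
\end{thm}
\begin{proof}
Take $b$ from Lemma \ref{lemma:reduction}. By Lemmas \ref{lemma:coupled} and \ref{lemma:regular}
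and by \eqref{null}, the point $(b,F_b(x_*))$ is regular for almost every $x_*\in\U_b\cap\bS$. Let
$(b',s_1)$ be close to such a point, let $N$ be large, and put $\ep=N^{-1/2}$.

By Proposition \ref{prop:count}(i) and Lemma \ref{lemma:Harnack}(iii), each of the operators
$\pm H_{N,b'}$ has $M\ge\gamma N\ep-C\log N\ge c/\ep$ eigenvalues in
$(e^{N(s_1-\ep)},e^{Ns_1}]$. Let $g_1,\dots,g_M$ be corresponding orthonormal eigenvectors. By the
inequality of the arithmetic and geometric means,
\[
\log p^\pm_{N,b'}\ge\log\sum_{l=1}^M|g_l|^2\ge\log(M\ep)+\frac1M\sum_{l=1}^M\log\big(|g_l|^2/\ep\big).
\]
By Proposition \ref{prop:spread}, the integral of $\log p^\pm_{N,b'}$ over the layer
$\{s_1<F_{b'}\le s_1+\ep\}$ is at least $-C\ep$. A fixed small neighbourhood $Q$ of $x_*$ is covered
by $O(1/\ep)$ such layers, and the integrand is non-positive. Therefore
\begin{equation}\label{pure}
\int_Q\log p^\pm_{N,b'}\,d\mu\ge-C
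\end{equation}
for all large $N$ and all $b'$ near $b$.

Let $Q'$ be a neighbourhood of $x_*$ with $\overline{Q'}\subset Q$. In
Lemma \ref{lemma:reduction}(ii), let $\mathcal E$ be the event that $y\in Q$ and that $(N,b')$ lies
in the range of \eqref{pure}. For large $n$ its probability is at least $1/2$, for every $x\in Q'$.
Jensen's inequality, conditioned on $\mathcal E$, gives
\[
\log p_n(\tau_{r,x})\ge-\log2+2\Exp\big[1_{\mathcal E}\log p^+_{N,b'}(y)\big].
\]
Integrate over $x\in Q'$. As a uniform $x$ produces a uniform $y$, \eqref{pure} bounds the result
from below by a constant. The same argument applies to $1-p_n$ and $p^-$, which proves
\eqref{main}. Finitely many of these neighbourhoods cover $\U_a\cap\bS_r$ up to a set of
arbitrarily small measure. So \eqref{tight} follows from Markov's inequality.
\end{proof}

\begin{cor}\label{cor:nonempty}
For invertible non-commuting qubit states, the relatively open set $\U_a$ is non-empty if and only
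if $\rho-e^a\sigma$ is indefinite. In particular, $\U_0\ne\emptyset$.
\end{cor}
\begin{proof}
One direction is contained in Lemma \ref{lemma:coupled}. Let $\rho-e^a\sigma$ be indefinite, and
suppose that $\bS\subset\A_a\cup\R_a$. By \eqref{Sylvester}, the mean of $p_n$ over $\bS$ stays away
from $0$ and $1$. By Theorem \ref{thm:frozen}, neither $\A_a$ nor $\R_a$ has full measure in $\bS$.
Since they lie on opposite sides of the plane $\Tr\tau\Lambda_0=a$, the set $\A_a\cap\bS$ must be
the cap $\{x:\inner{x}{\Lambda_0x}\ge a\}$, and this cap is non-degenerate. It is invariant under
the rotations $\rho^{it}$, so $\Lambda_0$ commutes with $\rho$. Then so does $\sigma$, a
contradiction.
\end{proof}

\section{Closing remarks}

For invertible non-commuting qubit states, the half-space used in \cite{AMV} is replaced by a
division into three regions. Theorems \ref{thm:frozen} and \ref{thm:random} show that this division
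is sharp up to null sets. If $p_n$ tends to $1$ in measure on some subset of $\bS_r$, even along a
subsequence, then almost all of that subset lies in $\A_a$. The same holds for $0$ and $\R_a$.

The condition $\Tr\tau(\log\rho-\log\sigma)>a$ is thus only the case $z=0$ of the true acceptance
condition. The imaginary values of $z$ require it along the whole orbit
$\rho^{it}\tau\rho^{-it}$. The other edge of the strip brings in the operator
$\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})$ that defines the Belavkin--Staszewski relative entropy. On
$\U_a$, two runs of the same optimal test on independent samples from the same source disagree
with probability $2p_n(1-p_n)$. By \eqref{tight}, the average of this probability over $\U_a\cap\bS_r$
stays bounded away from zero for all large $n$, whenever that set is non-empty.

We have not shown that $p_n$ converges on $\U_a$. For pure states, its averages over the bands
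$\{s_1<F_a\le s_2\}$ with generic endpoints do converge, by \eqref{band}. Oscillations in $n$, like
those of the classical error probabilities in the Appendix of \cite{AMV}, are not excluded on finer
sets. Our statements also allow exceptional sets of states, which may depend on $n$. Finally, the
counting of zeros and Lemma \ref{lemma:Sard} both use that $\bS$ has complex dimension one. The
corresponding classification in higher dimensions remains open.

\appendix
\section*{Appendix: States with equal spectra}

Assume that $\rho$ and $\sigma$ have the same spectrum, that their Bloch vectors form an angle
$\vartheta\in(0,\pi)$, and that $a=0$. We show that $\A_0$ and $\R_0$ are the parts of the Bloch
ball inside the circular cones of half-angle $\vartheta/2$ about these two vectors.

Since $\kappa=0$, both sets are cones by Lemma \ref{lemma:reduction}(i), and it is enough to
consider pure states. Let $x$ form an angle $\alpha$ with the Bloch vector of $\rho$. If
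$x\in\A_0$, rotate it about that vector into the half-plane that contains the Bloch vector of
$\sigma$. The rotated point is still in $\A_0$. The condition at $z=0$ now reads
$\cos\alpha\ge\cos(\alpha-\vartheta)$, that is, $\alpha\le\vartheta/2$.

Conversely, let $0<\alpha<\vartheta/2$, and take $b=0$ and $s=\inner{x}{(\log\rho)x}$. Then
$\cC_{01}$ and $\cC_{02}$ are the caps of angular radius $\alpha$ about the two Bloch vectors, and
they are disjoint. The weight $\min(P_{01},P_{02})$ equals $P_{01}$ outside $\cC_{02}$ and $P_{02}$
outside $\cC_{01}$. So it is subharmonic, and equal to $u$. The closed annulus of $x$ lies in
$\cC_{01}$, and Lemma \ref{lemma:criterion} gives $x\in\A_0$. The endpoint values of $\alpha$ follow
because $\A_0$ is closed, and $\R_0$ is obtained by symmetry.

Each cone has $\mu^{(r)}$-measure $(1-\cos(\vartheta/2))/2$. Hence
\[
\mu^{(r)}(\U_0)=\cos(\vartheta/2),\qquad 0<r\le1,
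\]
independently of the common spectrum. For perpendicular Bloch vectors, the minimum-error test
leaves the fraction $1/\sqrt2$ of all states undecided.

\begin{thebibliography}{99}
\small
\bibitem{Aud} K.M.R.~Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes,
A.~Ac\'in, F.~Verstraete: Discriminating states: the quantum Chernoff bound. Phys.\ Rev.\ Lett.\
\textbf{98}, 160501 (2007).
\bibitem{AMV} K.M.R.~Audenaert, M.~Mosonyi, F.~Verstraete: Quantum state discrimination bounds for
finite sample size. J.\ Math.\ Phys.\ \textbf{53}, 122205 (2012); arXiv:1204.0711.
\bibitem{BT} E.~Bedford, B.A.~Taylor: The Dirichlet problem for a complex Monge--Amp\`ere equation.
Invent.\ Math.\ \textbf{37}, 1--44 (1976).
\bibitem{Berman} R.J.~Berman: Bergman kernels and equilibrium measures for line bundles over
projective manifolds. Amer.\ J.\ Math.\ \textbf{131}, 1485--1524 (2009).
\bibitem{BG} P.~Boroumand, A.~Guill\'en i F\`abregas: Mismatched binary hypothesis testing: error
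exponent sensitivity. IEEE Trans.\ Inform.\ Theory \textbf{68} (2022).
\bibitem{CL2} H.-C.~Cheng, P.-C.~Liu: Error exponents for quantum packing problems via an operator
layer cake theorem. arXiv:2507.06232.
\bibitem{CL} H.-C.~Cheng, P.-C.~Liu: Multiple quantum hypothesis testing: one-shot pairwise bounds
and sharp asymptotics. arXiv:2606.06246.
\bibitem{DR} T.~Darvas, Y.A.~Rubinstein: Kiselman's principle, the Dirichlet problem for the
Monge--Amp\`ere equation, and rooftop obstacle problems. J.\ Math.\ Soc.\ Japan \textbf{68},
773--796 (2016).
\bibitem{Frenkel} P.E.~Frenkel: Integral formula for quantum relative entropy implies data
processing inequality. Quantum \textbf{7}, 1102 (2023).
\bibitem{FMVW} P.E.~Frenkel, M.~Mosonyi, P.~Vrana, M.~Weiner: Error bounds for composite quantum
hypothesis testing and a new characterization of the weighted Kubo--Ando geometric means.
arXiv:2503.13379.
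\bibitem{Fu} J.H.G.~Fu: Tubular neighborhoods in Euclidean spaces. Duke Math.\ J.\ \textbf{52},
1025--1046 (1985).
\bibitem{HW} H.~Hedenmalm, A.~Wennman: Planar orthogonal polynomials and boundary universality in
the random normal matrix model. Acta Math.\ \textbf{227}, 309--406 (2021).
\bibitem{Helstrom} C.W.~Helstrom: \emph{Quantum Detection and Estimation Theory}. Academic Press,
1976.
\bibitem{HMO} F.~Hiai, M.~Mosonyi, T.~Ogawa: Error exponents in hypothesis testing for correlated
states on a spin chain. J.\ Math.\ Phys.\ \textbf{49}, 032112 (2008).
\bibitem{Holevo} A.S.~Holevo: Statistical decision theory for quantum systems. J.\ Multivariate
Anal.\ \textbf{3}, 337--394 (1973).
\bibitem{Hormander} L.~H\"ormander: \emph{Notions of Convexity}. Birkh\"auser, 1994.
\bibitem{KW} M.~Keyl, R.F.~Werner: Estimating the spectrum of a density operator. Phys.\ Rev.\ A
\textbf{64}, 052311 (2001).
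\bibitem{MV} J.D.~McNeal, D.~Varolin: $L^2$ estimates for the $\bar\partial$ operator. Bull.\ Math.\
Sci.\ \textbf{5}, 179--249 (2015).
\bibitem{Monneau} R.~Monneau: On the number of singularities for the obstacle problem in two
dimensions. J.\ Geom.\ Anal.\ \textbf{13}, 359--389 (2003).
\bibitem{MSW} M.~Mosonyi, Zs.~Szil\'agyi, M.~Weiner: On the error exponents of binary state
discrimination with composite hypotheses. IEEE Trans.\ Inform.\ Theory \textbf{68}, 1032--1067
(2022).
\bibitem{NBHWX} T.~Nuradha, S.~Bhalerao, C.~Hirche, M.M.~Wilde, M.~Xu: Super-multiplicativity of the
noncommutative minimum and applications to quantum privacy and hypothesis testing.
arXiv:2611.30038.
\bibitem{NSz} M.~Nussbaum, A.~Szko\l a: The Chernoff lower bound for symmetric quantum hypothesis
testing. Ann.\ Statist.\ \textbf{37}, 1040--1057 (2009).
\bibitem{Ohsawa} T.~Ohsawa: On the extension of $L^2$ holomorphic functions II. Publ.\ RIMS Kyoto
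Univ.\ \textbf{24}, 265--275 (1988).
\bibitem{PZ} D.~Pavlica, L.~Zaj\'i\v cek: Morse--Sard theorem for d.c.\ functions and mappings on
$\bR^2$. Indiana Univ.\ Math.\ J.\ \textbf{55}, 1195--1207 (2006).
\bibitem{So} W.~So: Equality cases in matrix exponential inequalities. SIAM J.\ Matrix Anal.\ Appl.\
\textbf{13}, 1154--1158 (1992).
\end{thebibliography}

\end{document}
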